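# A Short Proof of the Distance Bounds for Punctured Quasi-Cyclic LDPC Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Butler and Siegel, extending work of Smarandache and Vontobel, bounded the minimum distance of a punctured binary quasi-cyclic (QC) code by sums of permanents taken from its protomatrix. Their bounds assume that whole subblocks are punctured and that the dimension of the code is preserved. The published proofs construct a codeword from cofactors and spend most of their effort on the case in which that codeword is zero. In this paper, that case is eliminated. We multiply the edges of one matching of the protograph by $1+t$ and take the first nonzero coefficient of the resulting cofactor vector. Both bounds, with and without row removal, follow at full strength. Beyond the definition of the determinant, the proof uses only cofactor expansion and the fact that a repeated row gives zero.**

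## I. Introduction

Low-density parity-check (LDPC) codes, introduced by Gallager [1], are often built by expanding a small graph called a protograph [2]. Their minimum distance matters because it limits both the error floor and the ability to detect errors. For suitable protographs, including the AR4JA family designed for deep-space links, a typical expansion has distance proportional to its length [3].

Expansion by circulants, which gives a quasi-cyclic (QC) code, behaves differently. MacKay and Davey [4] showed that a $J\times L$ array of commuting permutation matrices with $L>J$ defines a code of distance at most $(J+1)!$. Smarandache and Vontobel [5, Th. 8] gave a bound for general arrays of circulants in terms of permanents of the protomatrix. Butler and Siegel extended it to dimension-preserving puncturing [6, Th. 1] and tightened it by removing rows [6, Th. 2]. Those two theorems are the subject of this paper. Their proofs are not included in [6], and the full treatment is in the journal version [7].

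All of these arguments form a codeword from the maximal minors of a $J\times(J+1)$ polynomial matrix. The difficulty is that the minors can all cancel to zero while the permanents remain positive, so that some other codeword must be found. In [5] this is done by passing to a convolutional code, where rank over a field is available. Rows and columns are deleted repeatedly, with a comparison of permanents at each step, and a theorem of Tanner carries the result back to the QC code. The proof of [7, Th. 9] performs a similar descent within the ring of circulants. Frolov and Rybin [8] use a nonzero minor of largest order. This is quicker, but they prove a coarser bound, for protographs without parallel edges. Section V shows that a codeword chosen in that way can exceed the permanent bound.

We give a single construction that works whether or not the minors vanish. It needs no descent, no notion of rank, and no comparison between permanents of different sizes.

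The ingredients are known. The cofactor vector and the counting of its terms come from [4], [5]. Perturbing a degenerate system and keeping the lowest nonzero coefficient is the idea behind Canny's generalised characteristic polynomial [9]. The use of indeterminates to keep a matching from cancelling in a determinant is classical; see Edmonds [10]. Our contribution is to perturb along a matching already present in the protograph. This makes the cofactor vector nonzero without adding any terms to be counted.

## II. Protographs & QC Expansion

Write $[L]=\{0,1,\ldots,L-1\}$, and identify the binary $N\times N$ circulants with the commutative ring

$$R\triangleq\mathbb F_2[x]/\langle x^N-1\rangle .$$

Each $a\in R$ is uniquely a sum of distinct *monomials* $x^s$, $s\in[N]$, and their number is the *weight* $\operatorname{wt}(a)$. A product of monomials is a monomial, and in particular is nonzero.

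A polynomial parity-check matrix $\mathbf H\in R^{J\times L}$ defines the QC code

$$\mathcal C=\{\mathbf c\in R^L:\ \mathbf H\mathbf c^T=\mathbf 0^T\}.$$

The components $c_i$ are the length-$N$ subblocks of $\mathbf c$, whose Hamming weight is $\sum_i\operatorname{wt}(c_i)$. Deleting the subblocks indexed by a set $\mathcal P\subset[L]$ gives a *punctured* code $\mathcal C'$. Since puncturing is linear, it preserves the dimension exactly when it sends no nonzero codeword to zero.

The *protograph* of a matrix $\mathbf B=[b_{j,i}]$ over $R$ has a check node for each row and a variable node for each column. For each monomial of $b_{j,i}$, it has one edge from check node $j$ to variable node $i$, *labeled* by that monomial. Thus $b_{j,i}$ is the sum of the labels on the edges joining $j$ and $i$. The integer matrix $\operatorname{wt}(\mathbf B)\triangleq[\operatorname{wt}(b_{j,i})]$, which counts these edges, is the *weight matrix* or *protomatrix*.

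A *matching* is a set $M$ of edges, no two of which share a node. We write $x^M$ for the product of its labels, which is a monomial.

## III. Distance Bound for Punctured QC Codes

Let $\mathbf B_{\mathcal S}$ denote the restriction of $\mathbf B$ to the columns in $\mathcal S$, and abbreviate $\mathcal S\setminus\{i\}$ to $\mathcal S\setminus i$. The operator $\min^*$ returns the least positive value in a list, or $+\infty$ if there is none. The *permanent* of an $m\times m$ matrix $\mathbf W$ is

$$\operatorname{perm}(\mathbf W)\triangleq\sum_\sigma\prod_{j\in[m]}w_{j,\sigma(j)},$$

where $\sigma$ runs over the permutations of $[m]$. It equals $1$ when $m=0$. The permanent of a square protomatrix counts the perfect matchings of its protograph, with parallel edges regarded as distinct. Over a commutative ring of characteristic two, the same formula gives the determinant.

**Lemma 1.** *Let $\mathbf B$ be an $m\times(m+1)$ matrix over $R$, $m\ge0$, with columns indexed by $\mathcal S$, and let $\mathbf W\triangleq\operatorname{wt}(\mathbf B)$. Suppose that $\operatorname{perm}(\mathbf W_{\mathcal S\setminus i_0})>0$ for some $i_0\in\mathcal S$. Then there is a nonzero vector $\mathbf c\in R^{\mathcal S}$ such that $\mathbf B\mathbf c^T=\mathbf 0^T$ and*

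$$\operatorname{wt}(c_i)\le\operatorname{perm}(\mathbf W_{\mathcal S\setminus i})\quad\text{for every } i\in\mathcal S. \tag{1}$$

*Proof:* In the protograph of $\mathbf B$, let $\mathcal M_i$ be the set of matchings that cover all nodes except variable node $i$. Each has $m$ edges, and $|\mathcal M_i|=\operatorname{perm}(\mathbf W_{\mathcal S\setminus i})$.

Fix any $F\in\mathcal M_{i_0}$ and multiply the label of each edge of $F$ by $1+t$, where $t$ is a new indeterminate. This gives a matrix $\tilde{\mathbf B}(t)$ over $R[t]$ with $\tilde{\mathbf B}(0)=\mathbf B$. Its cofactor vector $\mathbf u(t)$ has components

$$u_i(t)\triangleq\det\big(\tilde{\mathbf B}_{\mathcal S\setminus i}(t)\big)=\sum_{M\in\mathcal M_i}(1+t)^{|M\cap F|}\,x^M,\qquad i\in\mathcal S. \tag{2}$$

The inner product of row $j$ of $\tilde{\mathbf B}(t)$ with $\mathbf u(t)$ is the cofactor expansion of an $(m+1)\times(m+1)$ determinant in which row $j$ appears twice. Hence

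$$\tilde{\mathbf B}(t)\,\mathbf u(t)^T=\mathbf 0^T. \tag{3}$$

Only the term $M=F$ in (2) reaches degree $m$ in $t$, so the coefficient of $t^m$ in $u_{i_0}(t)$ is $x^F\ne0$. Thus $\mathbf u(t)\neq\mathbf 0$, and for some $k\ge0$,

$$\mathbf u(t)=t^k\mathbf c+(\text{higher powers of }t),\qquad \mathbf 0\ne\mathbf c\in R^{\mathcal S}.$$

Taking the coefficient of $t^k$ in (3) gives $\mathbf B\mathbf c^T=\mathbf 0^T$. Taking it in (2) gives

$$c_i=\sum_{M\in\mathcal M_i}\binom{|M\cap F|}{k}x^M, \tag{4}$$

with the binomial coefficients read modulo 2. This is a sum of at most $|\mathcal M_i|$ monomials, which proves (1). ■

**Theorem 1** ([6, Th. 1], [7, Th. 9]). *Let $\mathcal C$ be the QC code defined by $\mathbf H\in R^{J\times L}$, and let $\mathbf A\triangleq\operatorname{wt}(\mathbf H)$. Let $\mathcal C'$ be obtained by puncturing the subblocks in $\mathcal P\subset[L]$, and suppose that $\mathcal C'$ has the same dimension as $\mathcal C$. Then*

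$$d_{\min}(\mathcal C')\le\mathop{\min\nolimits^*}_{\substack{\mathcal S\subseteq[L]\\|\mathcal S|=J+1}}\ \sum_{i\in\mathcal S\setminus\mathcal P}\operatorname{perm}(\mathbf A_{\mathcal S\setminus i}). \tag{5}$$

*Proof:* Take any $\mathcal S$ whose sum in (5) is positive. Lemma 1 applies to $\mathbf B=\mathbf H_{\mathcal S}$, and its vector, extended by zeros outside $\mathcal S$, is a nonzero codeword of $\mathcal C$. This codeword remains nonzero after puncturing because the dimension is preserved. By (1), its weight after puncturing is at most the sum for $\mathcal S$. ■

Taking $\mathcal P=\emptyset$ recovers the bound for QC codes in [5, Th. 8].

## IV. Tighter Bound by Row Removal

When $\mathbf A_{\mathcal S}$ has a zero row, its sum in (5) is zero and is discarded. Such a row places no constraint on words supported in $\mathcal S$, so Lemma 1 can be applied to the other rows with fewer columns.

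**Theorem 2** ([6, Th. 2]). *Keep the hypotheses of Theorem 1. For $\mathcal T\subseteq[J]$, let $\mathbf A'$ denote $\mathbf A$ without the rows in $\mathcal T$. Then*

$$d_{\min}(\mathcal C')\le\mathop{\min\nolimits^*}_{\mathcal S,\mathcal T}\ \sum_{i\in\mathcal S\setminus\mathcal P}\operatorname{perm}(\mathbf A'_{\mathcal S\setminus i}), \tag{6}$$

*where $\mathcal S\subseteq[L]$ and $\mathcal T\subseteq[J]$ range over all pairs such that $|\mathcal S|+|\mathcal T|=J+1$ and $a_{j,i}=0$ for all $j\in\mathcal T$, $i\in\mathcal S$.*

*Proof:* Take any such pair whose sum is positive, and let $\mathbf H'$ denote $\mathbf H$ without the rows in $\mathcal T$. Apply Lemma 1 to $\mathbf B=\mathbf H'_{\mathcal S}$, with $m=J-|\mathcal T|$, and extend the resulting nonzero vector by zeros. It satisfies the rows of $\mathbf H'$ by the lemma, and it satisfies the rows in $\mathcal T$ because they vanish on $\mathcal S$. It is therefore a nonzero codeword of $\mathcal C$. As before, it remains nonzero after puncturing, and (1) bounds its weight by the sum in (6). ■

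The same proof works if the zero-row condition is weakened to

$$\sum_{i\in\mathcal S}a_{j,i}\operatorname{perm}(\mathbf A'_{\mathcal S\setminus i})=0\quad\text{for all }j\in\mathcal T,$$

which is the weight-matrix form of the condition in [6, Lemma 2]. Indeed, (1) then forces $h_{j,i}=0$ or $c_i=0$ for each $j\in\mathcal T$ and $i\in\mathcal S$, so the removed rows are again satisfied.

## V. A Degenerate Example & AR4JA

The examples in this section are not needed for the proofs. When $k=0$, (4) is the usual cofactor codeword of [4], [5]. For a case with $k>0$, take $f\in R$ of weight at least 3 and let

$$\mathbf B=\begin{bmatrix}1&x&f&0\\0&0&1&1\\0&0&1&1\end{bmatrix}.$$

Every $3\times3$ minor vanishes. The four permanents of the weight matrix are $2,2,0,0$, so Theorem 1 with $\mathcal P=\emptyset$ asserts that there is a nonzero codeword of weight at most 4. Choosing $F$ to consist of the edges in positions $(0,1)$, $(1,2)$ and $(2,3)$ gives

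$$\tilde{\mathbf B}(t)=\begin{bmatrix}1&(1+t)x&f&0\\0&0&1+t&1\\0&0&1&1+t\end{bmatrix},\qquad \mathbf u(t)=t^2\,(x,1,0,0)+t^3\,(x,0,0,0).$$

Here $k=2$, and the codeword is $\mathbf c=(x,1,0,0)$.

For comparison, rows $\{0,1\}$ and columns $\{1,2\}$ of $\mathbf B$ form a nonzero minor of largest order. Adjoining column 3, as the procedure of [8] permits, yields the codeword $(0,f,x,x)$, of weight $\operatorname{wt}(f)+2>4$. A proof of (5) from smaller minors must therefore choose them with care and justify the choice. In Lemma 1, every choice of $F$ works.

Finally, consider the rate-½ AR4JA protomatrix

$$\mathbf A=\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix},\qquad\mathcal P=\{4\}.$$

With $\mathcal S=\{0,1,3\}$ and $\mathcal T=\{0\}$, the sum in (6) is $4+3+3=10$. As found in [6], every direct circulant expansion whose puncturing preserves the dimension has distance at most 10, whatever the value of $N$. The values 66, 58 and 56 reported there for the two-step expansions are computer evaluations of (5) and (6) on larger protomatrices, which we have not repeated.

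## VI. Conclusion

We have proved both permanent bounds of [6] for binary QC codes under their original hypothesis that puncturing whole subblocks preserves the dimension. Both follow from the single expansion (2). Its top coefficient in $t$ shows that the cofactor vector is nonzero, its lowest nonzero coefficient is a codeword, and its number of terms is the permanent. Vanishing minors therefore need no separate treatment.
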